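\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\def\C{\mathbb C}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\CS{\mathcal S}
\def\CC{\mathcal C}
\def\CF{\mathcal F}
\def\CL{\mathcal L}
\def\CE{\mathcal E}
\def\CT{\mathcal T}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title[Non-analytic statistics with a variance profile]{Non-analytic linear eigenvalue statistics of Gaussian matrices with a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
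Let $Y=n^{-1/2}A\circ X$, where $X$ has i.i.d.\ real or complex Gaussian entries and $A$ is deterministic with entries in $[0,1]$. We prove a central limit theorem, with an explicit variance and a polynomial rate, for the linear eigenvalue statistics of $Y$ with compactly supported $C^3$ test functions on the plane. We assume that the density of every cut of the profile is bounded below and, unless the entries of $A$ are bounded below, that the test function is harmonic near the origin. The cut condition cannot be replaced by irreducibility. For complex entries we construct irreducible $0$--$1$ profiles, with a positive proportion of ones in each row and column, for which a smooth statistic has no Gaussian limit. For others of this kind its variance is at least of order $n^{1-\delta}$, with $\delta>0$ arbitrary.
\end{abstract}
\maketitle

\section{Introduction}
For an $n\times n$ matrix $Y$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a test function $f:\C\to\mathbb R$, put
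$$\CL_f(Y)=\sum_{i=1}^nf(\lambda_i).$$
This article concerns the fluctuations of $\CL_f(Y)$ for the non-Hermitian matrix
\begin{equation}\label{model}
Y=n^{-1/2}A\circ X.
\end{equation}
Here $A=(a_{ij})$ is deterministic with $0\le a_{ij}\le1$, and the entries of $X$ are independent standard Gaussian variables, real ($\beta=1$) or complex ($\beta=2$). The variances of the entries of $Y$ form the matrix $S=(s_{ij})=n^{-1}A\circ A$.

The law of large numbers for $\CL_f(Y)$ is the inhomogeneous circular law of Cook, Hachem, Najim and Renfrew \cite{CHNR}. Alt, Erd\H os and Kr\"uger \cite{AEK} proved a local version when the $a_{ij}$ are bounded below. Han and Song \cite{HS} recently treated sparse profiles with no connectivity assumption.

For a constant profile the fluctuations are also understood. Rider and Silverstein \cite{RS} handled analytic test functions. Rider and Vir\'ag \cite{RV} handled general test functions for the complex Ginibre ensemble and found the Gaussian free field in the limit. Cipolloni, Erd\H os and Schr\"oder \cite{CES1,CES2} extended this to general i.i.d.\ entries. For products of i.i.d.\ matrices, see \cite{KOV}.

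For general profiles, Adhikari, Jana and Saha \cite{AJS} proved a central limit theorem (CLT) for polynomials in $z$, using Chatterjee's second order Poincar\'e inequality \cite{Ch1}. They also discussed how their hypotheses compare with the connectivity conditions used for the circular law. Jana \cite{Jana} treated analytic test functions for band profiles. Such statistics are determined by the characteristic polynomial outside the spectrum. They do not describe, for instance, a smoothed count of the eigenvalues in a subregion. To our knowledge no CLT for non-analytic $f$ was available for a general profile, even with Gaussian entries and $a_{ij}$ bounded below. There is no known usable formula for the joint law of the eigenvalues in that case.

Theorem \ref{main} gives such a CLT. The profile need not be symmetric, doubly stochastic, aperiodic or convergent, and it may contain large blocks of zeros. We require that all its cuts have positive density and, if the $a_{ij}$ are not bounded below, that $f$ be harmonic near $0$. In contrast to \cite{AJS}, the entries are Gaussian and the distance is the Wasserstein distance. Theorem \ref{counter} shows that some quantitative connectivity is needed, although it is not needed for the law of large numbers \cite{HS} or for polynomial statistics \cite[Corollary 12]{AJS}. Without it, one entry of $X$ can destroy the CLT, and the variance of a smooth statistic can be almost linear in $n$.

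The theorems are stated in Section \ref{s2} and examples follow in Section \ref{s3}. Sections \ref{s4} and \ref{s5} contain the proofs. The Appendix gives the elementary facts about the cut condition.

\subsection{Notations}
\begin{enumerate}[(i)]
\item For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms, $s_{\min}$ is the least singular value, and $B^t$ is the transpose.
\item Products, quotients and moduli of vectors are taken entrywise. A vector written as a matrix block or a matrix factor stands for the corresponding diagonal matrix. We put $\osc(v)=\max_{x,y}|v_x-v_y|$.
\item $[n]=\{1,\dots,n\}$ and $\ell=\log n$. In Section \ref{s4} and the Appendix, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the parameter $\kappa$ below.
\item An event holds \emph{with overwhelming probability} (w.o.p.) if, for each $D$, it fails with probability $O(n^{-D})$. This is understood uniformly in the profile and in all parameters, test vectors and test matrices. Polynomially many such events may be intersected.
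\item $d_W$ is the Wasserstein distance of order one.
\end{enumerate}

\section{Main results}\label{s2}
Fix $\kappa\in(0,1)$. We call $A$ \emph{$\kappa$-connected} if
\begin{equation}\label{cut}
\sum_{i\in I,\,j\notin I}a_{ij}^2\ge\kappa|I|(n-|I|)\quad\text{for all }I\subset[n].
\end{equation}
This holds in particular if $A$ is \emph{$\kappa$-flat}, meaning that $a_{ij}^2\ge\kappa$ for all $i,j$. Let $r^2$ be the spectral radius of $S$.

\begin{result}[{\cite[Theorem 2.2]{CHNR}}]\label{master}
Let $S$ be any irreducible non-negative matrix with spectral radius $r^2$. For $0<|z|<r$ there are unique positive vectors $p,q$ with $\sum p_i=\sum q_i$ and
$$p=\frac{S^tp}{d},\qquad q=\frac{Sq}{d},\qquad\text{where } d=|z|^2+(Sq)(S^tp).$$
They depend continuously on $|z|$.
\end{result}

For $|z|\ge r$ we put $p=q=0$ and $d_i=|z|^2$. Let $(p,q,d)$ correspond to $z$ and $(p',q',d')$ to $w$. Define
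$$
P(z,w)=\begin{bmatrix}\dfrac{z\bar w}{dd'}\,S^t&pp'\,S\\[2mm] qq'\,S^t&\dfrac{\bar zw}{dd'}\,S\end{bmatrix},
\qquad \CC(z,w)=-\log|\det(1-P(z,w))|,
$$
and
$$
\sigma_A^2(f)=\frac1{16\pi^2}\iint\Delta f(z)\Delta f(w)\big(\CC(z,w)+\mathbf 1_{\beta=1}\,\CC(z,\bar w)\big)\,d^2z\,d^2w.
$$

\begin{theorem}\label{main}
Let $Y$ be the real or complex Gaussian matrix \eqref{model}, with $A$ $\kappa$-connected. Let $f\in C^3(\C)$ be real valued and supported in $\{|z|\le1/\kappa\}$. Assume either that $A$ is $\kappa$-flat or that $\Delta f=0$ on $\{|z|<\kappa\}$. Then for $n\ge C$ we have $0\le\sigma_A^2(f)\le C\|\Delta f\|_\infty^2$ and
$$
d_W\Big(\CL_f(Y)-\E\CL_f(Y),\ N\big(0,\sigma_A^2(f)\big)\Big)\le C\|f\|_{C^3}\,n^{-c},
$$
where $c,C>0$ depend only on $\kappa$.
\end{theorem}

For the second theorem, let $n=Kb$ with $K\ge3$ fixed, and divide $[n]$ into $K$ consecutive blocks of size $b$. Let $A_{K,k}$ be the $0$--$1$ matrix whose ones fill the diagonal blocks, the blocks immediately above the diagonal, and the $k\le b$ \emph{corner} positions $(n-b+i,\,i)$, $1\le i\le k$. For $k\ge1$ it is irreducible, and each row and column has at least $n/K$ ones. It also satisfies the hypothesis on the profile in \cite[Corollary 12]{AJS}.

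\begin{theorem}\label{counter}
Let $\beta=2$ and $A=A_{K,k}$. Let $f\in C_c^\infty(\C\setminus\{0\})$ be real valued with $\alpha:=\frac1{4\pi}\int_{|z|<K^{-1/2}}\Delta f\ne0$, and let $b\to\infty$.
\begin{enumerate}[(i)]
\item Let $K=3$ and $k=1$, and let $\xi$ be the entry of $X$ in the corner position. There are constants $c_n$ and a tight sequence $Z_n$, independent of $\xi$, such that
$$\CL_f(Y)-c_n-Z_n-\alpha\log|\xi|^2\to0\quad\text{in probability}.$$
No affine normalization of $\CL_f(Y)$ converges to $N(0,1)$ along any subsequence.
\item Let $0<\delta<1$, $K=\lceil11/\delta\rceil$ and $k=\lfloor b^{1-\delta}\rfloor$. Then
$$\var\CL_f(Y)\ge\big(\tfrac{\pi^2}6\alpha^2-o(1)\big)(n/K)^{1-\delta}.$$
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{main} starts from Girko's formula
\begin{equation}\label{girko}
\CL_f(Y)=\frac1{4\pi}\int\Delta f(z)F_z\,d^2z,\qquad F_z=\log|\det(Y-z)|^2.
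\end{equation}
We run a Brownian motion from $0$ to $Y$ and follow the Hermitized resolvent along characteristics. This is the method of \cite{SW}, used for non-Hermitian matrices with a constant profile in \cite{CES3,BCH}. The equation for $P_t$ below is analogous to the flow used for Hermitian band matrices in \cite{DY}. In this way $F_z$ becomes a martingale plus a remainder, which comes from the singular values of $Y-z$ of size about $1/n$.

The remainder is not small for fixed $z$, so it has to average out in \eqref{girko}. In \cite{CES1} this is done by proving that singular vectors at distinct $z$ are almost orthogonal and then coupling Dyson Brownian motions. That coupling uses an additive Ginibre component, which a profile with zeros does not have. We keep the orthogonality and replace the coupling by the Clark--Ocone formula, in the spirit of \cite{Ch2}. Orthogonality makes the gradient of the integrated remainder small enough to handle a short final time interval. At all earlier times its conditional expectation is small, because left and right singular vectors decorrelate; compare \cite{CEHS}.

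\section{Applications of Theorem \ref{main}}\label{s3}
We go through the dense profiles considered in \cite{AJS}. Here ``the CLT holds'' means that the distance in Theorem \ref{main} is $O(n^{-c})$ for some $c>0$.

\begin{corollary}[Separable and sampled profiles]
Let $a_{ij}^2=v_iw_j$ with $v_i,w_j\in[c_0,1]$ and $c_0>0$ fixed, or let $a_{ij}^2=\phi(i/n,j/n)$ with $\phi:[0,1]^2\to(0,1]$ continuous. Then the CLT holds for \eqref{model} and every real $f\in C^3_c(\C)$.
\end{corollary}
\begin{proof}
These profiles are $\kappa$-flat for all small $\kappa$.
\end{proof}

\begin{corollary}[Profiles with zeros]
Let $f\in C_c^3(\C)$ be real and harmonic near $0$, and fix $c_0\in(0,1)$. The CLT holds for \eqref{model} in each of the following cases.
\begin{enumerate}[(i)]
\item $[n]$ is divided into blocks of size at least $c_0n$, and $A$ is a blockwise constant $0$--$1$ matrix with a fixed irreducible pattern.
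\item $A$ is a $0$--$1$ band matrix, periodic or not, of band length at least $c_0n$.
\item $A$ is the adjacency matrix of an Erd\H os--R\'enyi graph $G(n,c_0)$. In this case the CLT holds conditionally on the graph, almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma \ref{conn}(i) it suffices that all entries of $S+\dots+S^L$ be at least $c/n$ for a fixed $L$. In (i), take $L$ to be the number of blocks. A profile in (ii) dominates a block tridiagonal profile from (i). In (iii), Chernoff's bound and the Borel--Cantelli lemma allow $L=2$.
\end{proof}

Case (i) includes the cyclic profiles that linearize products, and the three structured patterns of \cite[Remark 13]{AJS}.

\begin{corollary}[Doubly stochastic profiles]
Suppose that $S/r^2$ is irreducible, doubly stochastic and normal, with eigenvalues $s_1=1,s_2,\dots,s_n$. For $0<|z|,|w|<1$,
$$\CC(rz,rw)=-\log|z-w|^2-\sum_{k\ge2}\log\Big||1-s_k\bar zw|^2-|s_k|^2(1-|z|^2)(1-|w|^2)\Big|.$$
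\end{corollary}
\begin{proof}
At the point $rz$ we have $p_i=q_i=r^{-1}\sqrt{1-|z|^2}$ and $d_i=r^2$. The four blocks of $P$ can therefore be diagonalized simultaneously.
\end{proof}

The first term is the Gaussian free field of \cite{RV}. Each further eigenvalue of the profile adds one term to the covariance.

\section{Proof of Theorem \ref{main}}\label{s4}
Throughout, $A$ is $\kappa$-connected, $n$ is large, and $L$ is the constant of Lemma \ref{conn}. Let $\Omega=\{0<|z|\le1/\kappa\}$ if $A$ is $\kappa$-flat, and $\Omega=\{\kappa\le|z|\le1/\kappa\}$ otherwise. We always take $z,w\in\Omega$.

\subsection{Preliminary lemmas}
Let $1\le T\le4\kappa^{-3}$. From now on $(p,q,d)$ is the solution in Result \ref{master} for the matrix $TS$. Put
$$m=(p,q)\in\mathbb R^{2n},\qquad\rho=(Tr^2-|z|^2)_+^{1/2},\qquad \CS=\begin{bmatrix}0&S\\S^t&0\end{bmatrix}.$$
For $x\in[2n]$ let $D_x=\diag(\CS_{xy})_{y\in[2n]}$, so that $\|D_x\|\le1/n$. Bounds related to the next lemma appear in \cite{CHNR,AEK}.

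\begin{lemma}\label{comp}
We have $m_x\asymp\rho$ and $d_i\asymp1$ for all $x$ and $i$.
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Let $\mu$ be the common average of the entries of $p$ and of $q$, and let $u=TSq$. The matrix $\pi_{ij}=Ts_{ij}p_iq_j$ has $i$th row sum and $i$th column sum both equal to $h_i=1-|z|^2/d_i\in(0,1)$.

If $A$ is flat, then $(Sq)_i\asymp(S^tp)_i\asymp\mu$. Hence $d_i\asymp|z|^2+\mu^2$ and $p_i\asymp q_i\asymp\mu/d_i$. Averaging over $i$ gives $d_i\asymp1$ and $p_i\asymp q_i\asymp\mu$.

Now let $|z|\ge\kappa$. Since $\sum_js_{ij}\le1$, Jensen's inequality gives
$$0\le\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{h_is_{ij}}=\sum_{i,j}\pi_{ij}\log\frac{Tu_j}{u_id_j}=\sum_jh_j\log\frac T{d_j}.$$
Each term on the right is at most $\log(T/\kappa^2)$. So for a large constant $C_1$ the set $I=\{j:d_j>C_1\}$ has at most $\kappa n/8$ elements. For $j\notin I$ we have $p_j\ge(S^tp)_j/C_1$. Summing over these $j$ gives $\sum_{j\notin I}p_j\gtrsim n\mu$. Lemma \ref{conn}(ii) and (iii), applied to the principal submatrix on $I^c$, then give $p_j\gtrsim\mu$ on $I^c$. The same holds for $q$. As $p_jq_j=h_j/d_j\le\kappa^{-2}$, we get $\mu\lesssim1$. Thus $d_i\asymp1$ for all $i$, and Lemma \ref{conn}(ii) gives $p_i\asymp q_i\asymp\mu$.

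In both cases $d_i-|z|^2\asymp\mu^2$. Pairing the identity $(d-|z|^2)q=(TS-|z|^2)q$ with the left Perron vector of $S$ gives $\mu^2\asymp\rho^2$.
\end{proof}

Replace the entries of $X$ by standard Brownian motions, with filtration $\CF_t$. This gives a process $Y_t$, $0\le t\le1$, with $Y_1=Y$. Write $\tau=\tau_t=T-t$ and
$$H_t=\begin{bmatrix}0&Y_t-z\\(Y_t-z)^*&0\end{bmatrix},\qquad U_t=\tau\diag(\CS m),\qquad G_t=(H_t-iU_t)^{-1}.$$
Let $J=(G-G^*)/2i$ and $g=(J_{xx})_x$. With $\Sigma=\diag(I_n,-I_n)$ we have
\begin{equation}\label{ward}
J=GUG^*=G^*UG,\qquad G^*=-\Sigma G\Sigma.
\end{equation}
So the block diagonal part of $G$ is $iJ$, and its block off-diagonal part is Hermitian. Result \ref{master} gives
$$G_0=\begin{bmatrix}ip&-z/d\\-\bar z/d&iq\end{bmatrix},\qquad g_0=m.$$
For a matrix $B$ with diagonal $y$ we have $dH\,B\,dH=(\diag(\CS y)+\CT[B])\,dt$, where $\CT[B]=\mathbf 1_{\beta=1}\,\CS\circ B^t$. It\^o's formula therefore yields
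\begin{equation}\label{sde}
dG=-G\,dH\,G+G\CE G\,dt,\qquad\CE=i\diag(\CS(g-m))+\CT[G].
\end{equation}
Note that $\|\CT[B]\|_2\le\|B\|_2/n$, and that $\Tr(B\,dH)$ has quadratic variation at most $2n^{-1}\|B\|_2^2\,dt$.

We use the following principle when $\tau_1\ge1/n$. It follows by stopping and applying the exponential martingale inequality on dyadic ranges of $\tau$.
\begin{itemize}
\item[(M)] Let $a\in[\frac12,\frac32]$ and $b>0$. Suppose that w.o.p.\ an It\^o process has, on $[s,1]$, drift of modulus at most $b\tau^{-1-a}$ and quadratic variation rate at most $b^2\tau^{-1-2a}$. Then w.o.p.\ its increment over $[s,t]$ is $O(\ell b\tau_t^{-a})$ for all $t\in[s,1]$.
\end{itemize}

\begin{lemma}\label{local}
Put $N_t=n\tau_t\rho^2$ and assume $N_1\ge\ell^{20}$.
\begin{enumerate}[(i)]
\item W.o.p.\ $\Lambda_t:=\max_x|\CS(g_t-m)|_x/(\CS m)_x\le\ell^3/N_t$ for all $t\le1$.
\item If $s\le1$ and $e\neq0$ is an $\CF_s$-measurable vector, then w.o.p.
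$$|\log\<e,J_te\>-\log\<e,J_se\>|\le\ell^2N_t^{-1/2}\quad\text{for all }t\in[s,1].$$
In particular $g_x=m_x(1+O(\ell^2N_t^{-1/2}))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stop at the first time that $\Lambda_t=\ell^3/N_t$. Until then $\Tr J\asymp n\rho$. Since $U\asymp\tau\rho$, \eqref{ward} gives
\begin{equation}\label{apriori}
\|G\|\lesssim\frac1{\tau\rho},\quad \|Ge\|^2+\|G^*e\|^2\lesssim\frac{\<e,Je\>}{\tau\rho},\quad\|G\|_2^2\lesssim\frac n\tau,\quad\|\CE\|\lesssim\frac{\rho}{\sqrt{N_t}}.
\end{equation}
Apply \eqref{sde} to $\Tr D_xG=i(\CS g)_x$. By \eqref{ward} and Cauchy--Schwarz, the diagonal part of $\CE$ contributes a drift of modulus at most
$$\frac\Lambda\tau\sum_{y,k}\CS_{xy}|G_{yk}|U_{kk}|G_{ky}|\le\frac\Lambda\tau(\CS g)_x\le\frac{\Lambda(1+\Lambda)}\tau(\CS m)_x.$$
We have $\|GD_xG\|_2^2\lesssim1/(n\tau^3\rho^2)$. So the remaining drift is $O(\rho/(\tau N_t))$ and the quadratic variation rate is $O(\rho^2/(\tau N_t^2))$. By (M), w.o.p.
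$$\Lambda_t\le\frac{C\ell}{N_t}+\int_0^t\frac{1+\Lambda_s}{\tau_s}\Lambda_s\,ds.$$
Here $\exp\int_s^t(1+\Lambda)/\tau\le2\tau_s/\tau_t$. Gronwall's inequality gives $\Lambda_t\lesssim\ell^2/N_t$, so the stopping time is not reached. This proves (i).

By \eqref{sde} and \eqref{apriori}, the process $\log\<e,Je\>$ has drift $O(\tau^{-1}N_t^{-1/2})$ and quadratic variation rate $O(\tau^{-1}N_t^{-1})$. Now (ii) follows from (M).
\end{proof}

Put $\eta=\tau\rho$. Since $J^{-1}=U+HU^{-1}H$, we have $J\asymp\eta(H^2+\eta^2)^{-1}$ as quadratic forms. So under the hypothesis of Lemma \ref{local}, for each $t$, w.o.p.
\begin{equation}\label{count}
\Tr\frac{\eta^2}{H_t^2+\eta^2}\asymp n\eta\rho,\qquad\Tr\mathbf 1_{[-\eta',\eta']}(H_t)\lesssim n\eta'\quad\text{for all }\eta'\ge\eta.
\end{equation}
The second bound follows from the first for dyadic $\eta'\le1$, by increasing $T$ until $\tau\rho=\eta'$. For $\eta'\ge1$ it is trivial. For every $z$, by continuity, $T$ can be chosen so that $N_1=\ell^{20}$. It can also be chosen so that $\tau_1\rho$ equals any prescribed constant in $(0,1]$.

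\begin{lemma}\label{smin}
For all $x>0$, $\ \P(s_{\min}(Y-z)\le x)\lesssim\ell^{20}nx+n^{-10}$.
\end{lemma}
\begin{proof}
We first find $c_0>0$ such that, w.o.p.,
\begin{equation}\label{nogap}
\|\nu\|=1,\ \ \|(Y-z)\nu\|\le c_0\quad\Longrightarrow\quad\min_i\sum_ja_{ij}^2|\nu_j|^2\ge c_0.
\end{equation}
This is trivial if $A$ is flat, so let $|z|\ge\kappa$. We use the standard bound $\|Y\|\le C$ w.o.p.

Fix a constant $\eta\in(0,\frac12)$ and a set $I$ with $|I|\le\kappa n/8$. Let $\mathcal V\subset\C^{I^c}$ be spanned by the right singular vectors of $(Y-z)_{I^c\times I^c}$ with singular values at most $\eta$. By Lemma \ref{conn}(iii) and \eqref{count}, $\dim\mathcal V\lesssim\eta n$ w.o.p. The matrix $Y_I$ of rows indexed by $I$ is independent of $\mathcal V$. For $\|v\|\le1$, the variable $\|Y_Iv\|$ is an $n^{-1/2}$-Lipschitz function of $X$ with second moment $\<1_I,S|v|^2\>$. Gaussian concentration and an $\eta$-net give, w.o.p.,
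$$\<1_I,S|v|^2\>^{1/2}\le\|Y_Iv\|+C\eta^{1/4}\quad\text{for all }v\in\mathcal V,\ \|v\|\le1.$$
For a unit vector $\nu$, both $\|Y_I\nu\|$ and $\eta\operatorname{dist}(\nu,\mathcal V)$ are $O(\|(Y-z)\nu\|+\|\nu_I\|)$. Hence
$$\<1_I,S|\nu|^2\>\lesssim\eta^{1/2}+\eta^{-2}\big(\|(Y-z)\nu\|^2+\|\nu_I\|^2\big).$$
By splitting $I$ into boundedly many parts, we may drop the restriction on $|I|$. For a fixed $h\in[0,1]^n$ take $I=\{j:h_j\ge\eta\}$. Then w.o.p., for all unit $\nu$,
$$\<S^th,|\nu|^2\>\lesssim\eta^{1/2}+\eta^{-3}\big(\|(Y-z)\nu\|^2+\<h,|\nu|^2\>\big).$$
Apply this to $h^{(l)}=(n(S^l)_{ij})_j$ with $\eta=\eta_l$, noting that $h^{(l+1)}=S^th^{(l)}$. Choose $\eta_{L-1},\dots,\eta_1,c_0$ successively small enough. Then a failure of \eqref{nogap} at $i$ makes $\sum_{l\le L}\<h^{(l)},|\nu|^2\>$ smaller than the constant in Lemma \ref{conn}(i), which is impossible. This proves \eqref{nogap}.

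We finish with the distance argument of \cite{RuV}, and may assume $x\le1/n$. Let $\nu^{(i)}$ be a unit vector annihilated by all rows of $Y-z$ but the $i$th, and depending only on those rows. Put $\zeta_i=\|(Y-z)\nu^{(i)}\|$. Given the other rows, $\zeta_i$ is the modulus of a Gaussian variable of variance $n^{-1}\sum_ja_{ij}^2|\nu^{(i)}_j|^2$. So \eqref{nogap} gives
$$\P(\zeta_i\le\sqrt{2n}\,x)\lesssim nx+n^{-11}.$$
If $s_{\min}\le x$, the corresponding unit left singular vector $\phi$ satisfies $|\phi_i|\zeta_i\le x$ for all $i$. Lemma \ref{local} with $N_1=\ell^{20}$ gives $|\phi_i|^2\lesssim\tau_1\rho\,g_i\lesssim\ell^{20}/n$ w.o.p. Hence at least $cn\ell^{-20}$ indices have $|\phi_i|^2\ge1/(2n)$, and for these $\zeta_i\le\sqrt{2n}\,x$. Markov's inequality completes the proof.
\end{proof}

\begin{result}[{\cite[Theorem 2.1]{BBH}}]\label{free}
Let $H=A_0+\sum g_kA_k$, with self-adjoint $2n\times2n$ matrices $A_k$ and independent standard real Gaussians $g_k$. Let $H_{\rm free}=A_0\otimes1+\sum A_k\otimes s_k$, with $(s_k)$ a free semicircular family. Let $\sigma^2=\|\sum_{k\ge1}A_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-x^2}$, the spectrum of $H$ lies within $C(\sqrt{v\sigma}(\log 2n)^{3/4}+vx)$ of the spectrum of $H_{\rm free}$.
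\end{result}

\begin{lemma}\label{outside}
If $|z|-r\ge n^{-1/10}$, then w.o.p.\ $\sup_{t\le1}\|(Y_t-z)^{-1}\|\lesssim(|z|-r)^{-2}$.
\end{lemma}
\begin{proof}
Write $Y_t=\sum g_kB_k$. Realize $s_k=l_k+l_k^*$ on the full Fock space, where $l_j^*l_k=\delta_{jk}$. The free model of $Y_t$ is $\mathbf a+\mathbf b$, with $\mathbf a=\sum B_k\otimes l_k$ and $\mathbf b=\sum B_k\otimes l_k^*$. These relations give
$$\|\mathbf a^j\|^2=t^j\|(S^t)^j1\|_\infty,\qquad\|\mathbf b^j\|^2=t^j\|S^j1\|_\infty,\qquad\|\mathbf{ba}\|=\|\E Y_t^2\|\le1/n.$$
The first two quantities are $O(r^{2j})$ by Lemma \ref{conn}(ii). The identity
$$z(z-\mathbf a-\mathbf b)=(z-\mathbf b)(z-\mathbf a)-\mathbf{ba}$$
now gives $\|(z-\mathbf a-\mathbf b)^{-1}\|\lesssim(|z|-r)^{-2}$. Apply Result \ref{free} to $H_t$ with $x=\ell$. The error is $O(\ell n^{-1/4})=o((|z|-r)^2)$, which proves the bound for each $t$. A grid of mesh $n^{-4}$ and the Brownian modulus of continuity make it uniform in $t$.
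\end{proof}

We next consider two points $z,w$ with the same $T$, and use primes for objects attached to $w$. Put
$$P_t=P_t^{z,w}=(G_t\circ\overline{G_t'})\,\CS,\qquad\widehat P_t=(1-tP_0)^{-1}P_0.$$
Scaling in Result \ref{master} shows that $TP_0=P(z/\sqrt T,w/\sqrt T)$. We use the norm $\nn B=2n\max|B_{xy}|$, which is submultiplicative and dominates $|\Tr B|$. With $\theta=\arg(z\bar w)$, let
$$\gamma=\gamma(z,w)=|zw|\min_{1\le l\le2L}|1-e^{il\theta}|.$$

\begin{lemma}\label{stab}
Let $0\le t<T$.
\begin{enumerate}[(i)]
\item $\nn{\widehat P_t}\lesssim\min\{\tau^{-1},\gamma^{-2L}\}$.
\item If $z=w$ and $\rho>0$, then $\osc(m^{-1}\widehat P_te_k)\lesssim n^{-1}(\rho|z|)^{-C}$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho>0$, put $\hat m=m/\rho$. If $\rho=0$, let $\hat m$ consist of the left and right Perron vectors of $S$, each with average one. In both cases $\hat m_x\asymp1$ and $T(G_0\circ\overline{G_0})\CS\hat m\le\hat m$. For $\rho>0$ equality holds, by \eqref{ward}. Let $\omega=\sqrt{\hat m\hat m'}$, $\Pi=T\omega^{-1}P_0\,\omega$ and $s=t/T$. By Cauchy--Schwarz, $\sum_y|\Pi_{xy}|\le1$. Since $\nn{P_0}\lesssim1$, for (i) it suffices to bound $(1-s\Pi)^{-1}$ as an operator for the maximum norm. The bound $(1-s)^{-1}=T/\tau$ is immediate, so we may assume $s\ge\frac12$.

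The upper left block of $\Pi$ is $e^{i\theta}$ times a matrix that dominates $c|zw|S^t$ entrywise. Let $x,y\le n$. By Lemma \ref{conn} there are $l\le L<l'\le2L$ such that the $(x,y)$ entries of $(S^t)^l$ and $(S^t)^{l'}$ are at least $c/n$. Expand
$$B=\frac1{2L}\sum_{j=1}^{2L}(s\Pi)^j$$
as a sum over paths. The paths from $x$ have total absolute weight at most one. Those that end at $y$, stay in $[n]$ and have length $l$ or $l'$ give two terms with phases $e^{il\theta}$ and $e^{il'\theta}$. Both terms have modulus at least $c|zw|^{2L}/n$, so their sum loses at least $c\gamma^{2L}/n$ in the triangle inequality. Summing over $y$ gives $\sum_y|B_{xy}|\le1-c\gamma^{2L}$. Rows $x>n$ are treated in the same way. Finally $1-B$ is $1-s\Pi$ times a fixed polynomial in $s\Pi$, and (i) follows.

In case (ii), $\Pi$ is stochastic, and it passes from either half of $[2n]$ to the other with probability at least $c\rho^2$. So $B$ has equal row sums, at most one, and all its entries are at least $c\rho^2|z|^{2L}/n$. Thus $B$ contracts $\osc$ by the factor $1-c\rho^2|z|^{2L}$. We conclude as before, working modulo constant vectors.
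\end{proof}

The matrix $G_0\circ\overline{G_0'}$ is Hermitian, so $\Tr\widehat P_t$ is real. If $\gamma>0$, Lemma \ref{stab}(i) gives
\begin{equation}\label{kernel}
\CC_T(z,w):=\CC\Big(\frac z{\sqrt T},\frac w{\sqrt T}\Big)=\int_0^T\Tr\widehat P_t\,dt,\qquad\int_0^T|\Tr\widehat P_t|\,dt\lesssim1+|\log\gamma|.
\end{equation}
In particular $\CC_T$ is bounded in $L^2(\Omega^2)$, and $|\sigma_A^2(f)|\lesssim\|\Delta f\|_\infty^2$. Moreover $\CC$ is the dominated limit of $\sum_ks^k\Tr P(z,w)^k/k$ as $s\uparrow1$. Each $\Tr P(z,w)^k$ is a non-negative combination of kernels of the form $\psi(z)\overline{\psi(w)}$. Together with $\CC(\bar z,\bar w)=\CC(z,w)$, this gives $\sigma_A^2(f)\ge0$.

We now fix the parameters. Let $\delta=1/(320L)$, and let $\epsilon>0$ be sufficiently small in terms of $\kappa$. Put
$$T=1+n^{-1+\epsilon},\qquad t_0=T-n^{-1/20},\qquad t_1=T-n^{-1+\delta},$$
$$\Omega_{\rm in}=\{z\in\Omega:n^{-\epsilon^2}\le|z|\le r-n^{-\epsilon^2}\},\qquad\Omega_{\rm out}=\{z\in\Omega:|z|\ge r+n^{-\epsilon^2}\},$$
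and $\Omega_*=\Omega_{\rm in}\cup\Omega_{\rm out}$. We write $a\prec b$ if $|a|\le n^{C\epsilon^2}b$ w.o.p., with $C$ independent of $\epsilon$. On $\Omega_{\rm in}$ we have $\rho^{-1}\prec1$, and Lemma \ref{local} applies. On $\Omega_{\rm out}$ we have $m=g=0$ and $G=H^{-1}$, and Lemma \ref{outside} applies. In both cases, uniformly in $t\le1$,
\begin{equation}\label{bounds}
\|G\|\prec\tau^{-1},\qquad\|Ge_x\|^2+\|G^*e_x\|^2\prec\tau^{-1},\qquad\|\CE\|\prec(n\tau)^{-1/2}.
\end{equation}
Stochastic integrals involving $G$ are stopped if these bounds fail.

We call $(z,w)$ \emph{resonant} if $\gamma(z,w)<n^{-4\delta}$. The resonant pairs have measure $O(n^{-2\delta})$ in $\Omega^2$. The points $z$ for which $(z,\bar z)$ is resonant have area $O(n^{-2\delta})$. For non-resonant pairs, $\nn{\widehat P_t}\lesssim n^{1/40}=\tau_{t_0}^{-1/2}$.

Let $z,w\in\Omega_*$, let $V$ be $\CF_s$-measurable with $\|V\|\le1$, and let $y_t$ be the diagonal of $G_tVG_t'^*$. By \eqref{sde}, for $t\ge s$,
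\begin{equation}\label{two}
dy=P_ty\,dt+d\xi,\qquad \|\xi_t-\xi_s\|_\infty\prec n^{-1/2}\tau_t^{-3/2}.
\end{equation}
Indeed, the drift of $\xi$ is the diagonal of
\begin{equation}\label{drift}
G\CE GVG'^*+GVG'^*\CE'^*G'^*+G\,\CT[GVG'^*]\,G'^*,
\end{equation}
and its entries are $\prec n^{-1/2}\tau^{-5/2}$ by \eqref{bounds}. The quadratic variation rate of $(G\,dH\,GVG'^*)_{xx}$ is at most $2n^{-1}\|G^*e_x\|^2\|GVG'^*e_x\|^2\prec n^{-1}\tau^{-4}$. The other martingale term obeys the same bound, so (M) applies.

We will also use the following case of Gronwall's inequality:
\begin{equation}\label{gron}
\phi_t\le\phi_s+\int_s^t\frac{\phi_u}{2\tau_u}du+b\tau_t^{-3/2}\ \ \text{for all }t\quad\Longrightarrow\quad\phi_t\le\Big(\frac{\tau_s}{\tau_t}\Big)^{1/2}\phi_s+2b\tau_t^{-3/2}.
\end{equation}

\begin{lemma}\label{riccati}
Let $z,w\in\Omega_*$.
\begin{enumerate}[(i)]
\item W.o.p.\ $\nn{P_t-\widehat P_t}\le n^{-1/4}$ for all $t\le t_0$.
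\item We have $\int_0^1|\Tr P_t|\,dt\prec1$. If $(z,w)$ is not resonant, then
$$\int_0^1\Tr P_t\,dt-\CC_T(z,w)\prec n^{-\epsilon/2}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
For $V=nD_k$ we have $y=nP_te_k$. So $dP=P^2dt+n^{-1}d\Xi$, where the columns of $\Xi$ are processes $\xi$ as in \eqref{two}. Also $d\widehat P=\widehat P^2dt$. With $Z=P-\widehat P$ and $W=1-tP_0$, it follows that
$$d(WZW)=W(Z^2dt+n^{-1}d\Xi)W.$$
Multiplication by $W$ has norm $O(1)$ for $\nn\cdot$. Multiplication by $W^{-1}=1+t\widehat P_t$ has norm $O(1/\tau)$. By (M), w.o.p.\ for all $t\le t_0$,
$$\nn{Z_t}\lesssim n^{1/10}\Big(\sup_{s\le t}\nn{Z_s}^2+n^{-1/2+3/40+C\epsilon^2}\Big).$$
Since $Z_0=0$, continuity gives (i).

The first claim of (ii) follows from $|\Tr P_t|\le n^{-1}\|G\|_2\|G'\|_2\prec\tau^{-1}$. For a non-resonant pair, (i) gives $\nn{P_{t_0}}\lesssim\tau_{t_0}^{-1/2}$. From time $t_0$, and for as long as $\nn{P_t}\le1/(2\tau)$, \eqref{gron} gives
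$$\nn{P_t}\prec\tau^{-1/2}+n^{-1/2}\tau^{-3/2}.$$
As $n^{-1+\epsilon}\le\tau\le n^{-1/20}$, this bound is $o(1/\tau)$, so it holds up to time $1$. Its integral over $[t_0,1]$ is $\prec n^{-\epsilon/2}$. Now use (i), \eqref{kernel} and $\int_{t_0}^T|\Tr\widehat P_t|\,dt\lesssim n^{-1/40}$.
\end{proof}

The next lemma carries a gain obtained at an intermediate time to the final time.

\begin{lemma}\label{transfer}
Let $z,w\in\Omega_{\rm in}$, $t\le1$ and $0<a\le1$. Let $V$ be $\CF_t$-measurable with $\|V\|\le1$. If $\|J_t^{1/2}VJ_t'^{1/2}\|_2^2\prec an/\tau_t$, then $\|J_1^{1/2}VJ_1'^{1/2}\|_1\prec a^{1/3}n$.
\end{lemma}
\begin{proof}
By \eqref{count}, the $k$th largest eigenvalues of $J_t$ and $J_t'$ are $O(\tau n^2/k^2)$ w.o.p. The same bound follows for the $k$th singular value $\sigma_k$ of $B=J_t^{1/2}VJ_t'^{1/2}$. Thus $\|B\|_1\le\sqrt k\|B\|_2+C\tau n^2/k$ for every $k\ge1$. The choice $k=\lceil n\tau a^{-1/3}\rceil$ gives $\|B\|_1\prec a^{1/3}n$.

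Take a singular value decomposition $B=\sum\sigma_ku_kv_k^*$. Then
$$J_1^{1/2}VJ_1'^{1/2}=\sum_k\sigma_k\big(J_1^{1/2}J_t^{-1/2}u_k\big)\big(J_1'^{1/2}J_t'^{-1/2}v_k\big)^*.$$
The vectors $J_t^{-1/2}u_k$ and $J_t'^{-1/2}v_k$ are $\CF_t$-measurable. By Lemma \ref{local}(ii), w.o.p.\ all the vectors in parentheses have norm at most $2$.
\end{proof}

\begin{lemma}\label{overlap}
Let $z,w\in\Omega_{\rm in}$.
\begin{enumerate}[(i)]
\item For all $x$ we have $\|J_1^{1/2}D_xJ_1'^{1/2}\|_1\prec1$. If $(z,w)$ is not resonant, this norm is $\prec n^{-2\delta}$.
\item Let $V$ be $\CF_{t_1}$-measurable and supported on one off-diagonal block, with $\|V\|\le1$. Then $\|J_1^{1/2}VJ_1^{1/2}\|_1\prec n^{1-\delta/9}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $V$ is supported on any one of the four blocks, then \eqref{ward} gives
$$\|J^{1/2}VJ'^{1/2}\|_2^2=\Tr(GVG'^*V^*).$$

(i) The first bound follows from $\|D_x\|(\Tr J\Tr J')^{1/2}\prec1$. For a non-resonant pair and $V=nD_x$, the trace above is $O(n\nn{P_{t_0}})\prec n\tau_{t_0}^{-1/2}$ at time $t_0$. Apply Lemma \ref{transfer} with $a=n^{-1/40}$, and note that $1/120\ge2\delta$.

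(ii) Take $w=z$ in \eqref{two}, for now with any admissible $V$ and any $s\ge t_0$. Put $v=m^{-1}y$ and $\Pi_t=\tau m^{-1}P_t\diag(m)$. Then
$$dv=\tau^{-1}\Pi_tv\,dt+m^{-1}d\xi,\qquad\|v\|_\infty\prec\tau^{-1}.$$
By \eqref{ward}, $\Pi_t1=g/m$, so $\osc(\Pi_t1)\prec(n\tau)^{-1/2}$. With $\chi_t=\sum_k\osc(\Pi_te_k)$ we have
$$\osc(\Pi_tv)\le\chi_t\osc(v)+\osc(\Pi_t1)\|v\|_\infty.$$
Hence, for as long as $\chi_t\le\frac12$, \eqref{gron} gives
\begin{equation}\label{osc}
\osc(v_t)\prec(\tau_s/\tau_t)^{1/2}\osc(v_s)+n^{-1/2}\tau_t^{-3/2}.
\end{equation}
First take $V=nD_k$ and $s=t_0$. Lemmas \ref{stab}(ii) and \ref{riccati}(i) give $\osc(v_{t_0})\prec1$. So \eqref{osc} yields $\chi_t\prec\tau^{1/2}+(n\tau)^{-1/2}$. By continuity, $\chi_t\le\frac12$ on all of $[t_0,1]$ w.o.p. Next take the matrix $V$ of the statement and $s=t_1$. Then \eqref{osc} gives
$$\osc(v_t)\prec(\tau_{t_1}\tau_t)^{-1/2}+n^{-1/2}\tau_t^{-3/2}.$$

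Let $Q_t=\Tr(GVG^*V^*)$. Since $\Sigma V\Sigma=-V$, \eqref{ward} shows that the diagonal of $G^*V^*G$ is $-\bar y$. The main drift of $Q$ is therefore
$$-\sum_{x,k}\CS_{xk}\bar y_xy_k\le\frac14\sum_{x,k}\CS_{xk}m_xm_k|v_x-v_k|^2\lesssim n\osc(v)^2.$$
Thus the constant part of $v$, on which we have no improved bound, cannot increase $Q$. The rest of the drift is the trace of \eqref{drift} against $V^*$, which is $\prec n^{1/2}\tau^{-5/2}$. The quadratic variation rate is $\prec\tau^{-5}\le n\tau^{-4}$. As $Q_{t_1}\prec n/\tau_{t_1}$, (M) gives
$$0\le Q_t\prec\frac n{\tau_t}\Big(\frac{\tau_t}{\tau_{t_1}}+\frac1{\sqrt{n\tau_t}}\Big).$$
Choose $\tau_t=n^{-1+2\delta/3}$ and apply Lemma \ref{transfer} with $a=n^{-\delta/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
By homogeneity we assume $\|f\|_{C^3}\le1$. Let $\Psi_t=\log|\det(H_t-iU_t)|$. This determinant is real and has sign $(-1)^n$. The resolvent attached to $\bar z$ is $G^t$. It\^o's formula gives
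\begin{equation}\label{psi}
d\Psi=dM^z+\tfrac12\Big(\<g-m,\CS(g-m)\>-\<m,\CS m\>-\mathbf 1_{\beta=1}\Tr P_t^{z,\bar z}\Big)dt,
\end{equation}
where $M^z_t=\int_0^t\Tr(G\,dH)$ is real and
\begin{equation}\label{qv}
d\<M^z,M^w\>=\big(\Tr P_t^{z,w}+\mathbf 1_{\beta=1}\Tr P_t^{z,\bar w}\big)dt.
\end{equation}
Under the hypothesis of Lemma \ref{local}, w.o.p.
\begin{equation}\label{quad}
\int_0^1|\<g-m,\CS(g-m)\>|\,dt\lesssim\int_0^1\frac{n\rho^2\ell^5}{N_t^{3/2}}\,dt\lesssim\ell^5N_1^{-1/2}.
\end{equation}
In that case let $\mu_k$ be the eigenvalues of $\widetilde H=U_1^{-1/2}H_1U_1^{-1/2}$. Then $|\mu_k|\gtrsim s_{\min}(Y-z)/\tau_1$, and $\sum_k(1+\mu_k^2)^{-1}=\Tr U_1J_1\lesssim N_1$ w.o.p. By Lemma \ref{smin} with $x=n^{-10}$, with probability $1-O(n^{-8})$,
\begin{equation}\label{crude}
0\le\Psi_1-F_z=\tfrac12\sum_k\log(1+\mu_k^{-2})\lesssim\ell N_1.
\end{equation}

Since the logarithm is locally square integrable, $\int_\Omega\E F_z^2\,d^2z\lesssim n^2$. The constants $c_z$, the stopped martingales $M_1^z$ and the remainders $R_z$ used below are all $O(n\ell)$ in $L^2$. By Cauchy--Schwarz, events of probability $O(n^{-8})$, even if they depend on $z$, can therefore be ignored in the $L^1$ estimates that follow.

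\medskip\noindent\textit{Step 1: the edge and the origin.}
For $z\in\Omega\setminus\Omega_*$, and in this step only, choose $T$ so that $N_1=\ell^{20}$. By \eqref{apriori}, both $\<M^z\>_1$ and $\int_0^1|\Tr P_t^{z,\bar z}|dt$ are $O(\ell)$ w.o.p. So \eqref{psi}, \eqref{quad} and \eqref{crude} give a deterministic $c_z$ such that $|F_z-c_z|\lesssim\ell^{21}$ with probability $1-O(n^{-8})$. Hence
\begin{equation}\label{edge}
\int_{\Omega\setminus\Omega_*}\E|F_z-c_z|\,d^2z\lesssim\ell^{21}n^{-\epsilon^2}.
\end{equation}

\medskip\noindent\textit{Step 2: decomposition on $\Omega_*$.}
Return to $T=1+n^{-1+\epsilon}$. Put $R_z=0$ on $\Omega_{\rm out}$, where $F_z=\Psi_1$. On $\Omega_{\rm in}$ put
$$R_z=\frac12\sum_k\log\frac{\mu_k^2+n^{-8\epsilon}}{\mu_k^2+1},\qquad\text{so that}\qquad\Psi_1+R_z-F_z=\frac12\sum_k\log\Big(1+\frac{n^{-8\epsilon}}{\mu_k^2}\Big).$$
If $\min|\mu_k|\ge n^{-3\epsilon}$, the last sum is $O(n^{-2\epsilon}N_1)=O(n^{-\epsilon})$. The opposite case has probability $O(\ell^{20}n^{-2\epsilon})$ by Lemma \ref{smin}, and then the sum is $O(\ell n^\epsilon)$ by \eqref{crude}. Combine this with \eqref{psi}, \eqref{quad} and Lemma \ref{riccati}(ii) for the pair $(z,\bar z)$. We obtain deterministic $c_z$ such that
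\begin{equation}\label{decomp}
\int_{\Omega_*}\E|F_z-c_z-M_1^z-R_z|\,d^2z\lesssim n^{-\epsilon/3}.
\end{equation}

\medskip\noindent\textit{Step 3: the remainder does not fluctuate.}
Let $R=\int_{\Omega_{\rm in}}\Delta f(z)R_z\,d^2z$. The differential of $R_z$ as a function of $H_1$ is $\Tr(\Gamma_z\,dH)$, where
$$\Gamma_z=U_1^{-1/2}\varphi(\widetilde H)U_1^{-1/2},\qquad\varphi(\mu)=\frac\mu{\mu^2+n^{-8\epsilon}}-\frac\mu{\mu^2+1}.$$
As $\varphi$ is odd, $\Gamma_z$ is Hermitian and block off-diagonal. We have $|\varphi(\mu)|\le n^{4\epsilon}/(1+\mu^2)$ and $J_1=U_1^{-1/2}(1+\widetilde H^2)^{-1}U_1^{-1/2}$. Therefore
\begin{equation}\label{factor}
\Gamma_z=J_1^{1/2}B_zJ_1^{1/2},\qquad\|B_z\|\le n^{4\epsilon}.
\end{equation}
In particular $\|\Gamma_z\|\le n^2$ surely, so the bounds $\prec$ below pass to expectations and to conditional expectations. Put $\Gamma=\int_{\Omega_{\rm in}}\Delta f(z)\Gamma_z\,d^2z$ and $\|B\|_\CS^2=\sum\CS_{xy}|B_{xy}|^2$. The Clark--Ocone formula gives
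$$R-\E R=\int_0^1\Tr\big(\E[\Gamma|\CF_s]\,dH_s\big),\qquad\var R\le2\int_0^1\E\big\|\E[\Gamma|\CF_s]\big\|_\CS^2\,ds.$$

For $s\ge t_1$ we remove the conditioning by Jensen's inequality. By \eqref{factor},
$$|\<\Gamma_z,\Gamma_w\>_\CS|=\Big|\sum_x(\Gamma_zD_x\Gamma_w)_{xx}\Big|\le n^{8\epsilon}\sum_x\sqrt{g_xg_x'}\;\|J_1^{1/2}D_xJ_1'^{1/2}\|.$$
Lemma \ref{overlap}(i) and the bound on the measure of the resonant pairs give $\E\|\Gamma\|_\CS^2\le n^{1-2\delta+9\epsilon}$. The interval $[t_1,1]$ thus contributes $O(n^{-\delta+9\epsilon})$.

For $s\le t_1$ fix $z$ and put $B=\E[\Gamma_z|\CF_s]$. There is an $\CF_s$-measurable unit vector $e$ with $\|B\|=|\E[\<e,\Gamma_ze\>|\CF_s]|$. So \eqref{factor} and Lemma \ref{local}(ii) give
$$\|B\|\prec n^{4\epsilon}/\tau_s.$$
There is also an $\CF_s$-measurable $V$, supported on one off-diagonal block, with $\|V\|\le1$ and $\|B\|_1=2\E[\Tr\Gamma_zV|\CF_s]$. So \eqref{factor} and Lemma \ref{overlap}(ii) give
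$$\|B\|_1\prec n^{1-\delta/9+4\epsilon}.$$
Hence $\|B\|_\CS^2\le n^{-1}\|B\|\,\|B\|_1\prec n^{-\delta/9+8\epsilon}/\tau_s$. Integrating over $z$ and $s$, we conclude that
\begin{equation}\label{rem}
\var R\lesssim n^{-\delta/10}.
\end{equation}

\medskip\noindent\textit{Step 4: the martingale.}
Let $M_t=\frac1{4\pi}\int_{\Omega_*}\Delta f(z)M_t^z\,d^2z$. This is a continuous martingale with $M_0=0$. By \eqref{girko}, \eqref{edge}, \eqref{decomp} and \eqref{rem},
$$\E|\CL_f(Y)-\E\CL_f(Y)-M_1|\lesssim n^{-c}.$$
Compute $\<M\>_1$ from \eqref{qv} and Lemma \ref{riccati}(ii). Up to an error $O(n^{-c})$ in $L^1$, it equals the integral defining $\sigma_A^2(f)$ with $\CC_T$ in place of $\CC$. Here the resonant pairs and the pairs outside $\Omega_*^2$ are negligible, by the first claim of Lemma \ref{riccati}(ii) and the $L^2$ bound on $\CC_T$. Now substitute $z\mapsto\sqrt Tz$ and $w\mapsto\sqrt Tw$. The function $\Delta f$ is Lipschitz, and \eqref{kernel} also holds with $\kappa/2$ in place of $\kappa$. So replacing $\CC_T$ by $\CC$ costs $O(T-1)$, and
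$$\E|\<M\>_1-\sigma_A^2(f)|\lesssim n^{-c}.$$
By the Dambis--Dubins--Schwarz theorem, $M_1=W(\<M\>_1)$ for a Brownian motion $W$, possibly on an enlarged space, in whose filtration $\<M\>_1$ is a stopping time. Therefore
$$\E|M_1-W(\sigma_A^2(f))|^2=\E|\<M\>_1-\sigma_A^2(f)|\lesssim n^{-c}.$$
This proves Theorem \ref{main}.\qed

\section{Proof of Theorem \ref{counter}}\label{s5}
After dilating $f$, we may normalize $Y=b^{-1/2}A\circ X$. Then $\alpha=\frac1{4\pi}\int_{|z|<1}\Delta f$. Let $Y^0$ be $Y$ with the corner entries set to zero. Its non-zero blocks $Y_{jj}$ and $Y_{j,j+1}$ are independent $b\times b$ Ginibre matrices. Put $R_j=(Y_{jj}-z)^{-1}$. Let $\Xi=\diag(\xi_1,\dots,\xi_k)$ hold the corner entries of $X$, and let $\iota:\C^k\to\C^b$ be the embedding onto the first $k$ coordinates. Then
\begin{equation}\label{det}
\frac{\det(Y-z)}{\det(Y^0-z)}=\det(1+\Xi h),\qquad h=\pm b^{-1/2}\iota^*R_1Y_{12}R_2\cdots Y_{K-1,K}R_K\,\iota.
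\end{equation}
We will see that $h$ is large inside the unit disc and small outside it.

\begin{proof}[Proof of (i)]
By unitary invariance, $|h|$ has the law of $b^{-1}|\zeta|\,\|Y_{23}e_1\|\,\varrho_1\varrho_2\varrho_3$, with independent factors. Here $\zeta$ is a standard complex Gaussian and each $\varrho_j$ has the law of $\|R_1e_1\|$.

Let $W_j$ be a $j\times j$ Ginibre matrix with entries of variance $1/b$, and put $x_j=\|(W_j-z)^{-1}e_1\|^{-1}$. Let $\nu$ be a unit vector annihilated by the last $j-1$ rows of $W_j-z$. Given these rows, $x_j$ has the law of $|b^{-1/2}\zeta-z\nu_1|$. Hence $\E\varrho_1\lesssim\sqrt b$, and $\E|h|\lesssim\sqrt b$ for all $z$.

Let $v$ be the first column of $W_j$ without its top entry, and let $W_{j-1}$ be the lower right minor. Then $|\nu_1|\le\|(W_{j-1}-z)^{-1}v\|^{-1}$. Since $\E\|v\|^{-2}=b/(j-2)$, unitary invariance gives
$$\E x_j^2\le\frac1b+|z|^2\frac b{j-2}\,\E x_{j-1}^2.$$
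Let $u=1-|z|^2>0$, and note that $\E x_j^2\le2$. If $u\ge b^{-1/3}$, the coefficient of $\E x_{j-1}^2$ is at most $1-u/2$ for $j\ge b-bu/3$. Iterating gives $\E x_b^2\lesssim1/(bu)$. So $\E x_b^2\lesssim b^{-1}u^{-3}$ for every $u>0$, and
\begin{equation}\label{inside}
\int_{|z|<1}\E\big(|b^{-1/2}h|^{1/10}+|b^{-1/2}h|^{-1/10}\big)\,d^2z\lesssim\int_{|z|<1}u^{-9/20}\,d^2z\lesssim1.
\end{equation}
If $z\in\operatorname{supp}f$ and $|z|\ge1+b^{-1/10}$, then $\varrho_j\lesssim b^{1/5}$ w.o.p.\ by Lemma \ref{outside}, so $\E|h|^{1/10}\lesssim b^{-1/25}$. On the remaining annulus, of area $O(b^{-1/10})$, we have $\E|h|^{1/10}\lesssim b^{1/20}$. Therefore $\int_{|z|>1}|\Delta f|\,\E|h|^{1/10}\,d^2z\to0$.

The phase of $\xi$ is uniform, and $\int_0^{2\pi}\big|\log|1+xe^{i\phi}|\big|\,d\phi\lesssim x^{1/10}$ for all $x\ge0$. Use this with $x=|\xi h|^{-1}$ inside the disc and $x=|\xi h|$ outside. By \eqref{girko} and \eqref{det}, up to an error that tends to zero in $L^1$,
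$$\CL_f(Y)=\CL_f(Y^0)+\frac1{4\pi}\int_{|z|<1}\Delta f\,\log|b^{-1/2}h|^2\,d^2z+\alpha\log b+\alpha\log|\xi|^2.$$
The first two terms are independent of $\xi$. The first is tight after centring, by Theorem \ref{main} applied to the diagonal blocks. The second is tight by \eqref{inside}. This proves the decomposition.

Every subsequential limit of $\CL_f(Y)-c_n$ is thus a sum of independent variables, one of which is $\alpha\log|\xi|^2$. Such a limit is non-degenerate, and it is not Gaussian by Cram\'er's decomposition theorem. The convergence of types theorem rules out every other normalization.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $z$ with $0<|z|<1$. Constants may now depend on $z$ and $K$, and each estimate holds with probability tending to one. The two bounds in \eqref{count}, with $\eta$ a large multiple of $k/b$, show that $Y_{jj}-z$ has at least $4k$ singular values that are $O(k/b)$. The span of its $4k$ lowest left singular vectors is uniformly distributed. So the projection onto this span, restricted to any independent $k$-dimensional subspace, has least singular value at least $c\sqrt{k/b}$. For a $b\times k$ matrix $B$ independent of the block in question, it follows that
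$$s_{\min}(R_jB)\gtrsim\sqrt{b/k}\;s_{\min}(B),\qquad s_{\min}(Y_{j,j+1}B)\ge\tfrac12s_{\min}(B).$$
Also $s_{\min}(R_1)\gtrsim1$. The compression of $Y_{12}$ between two $k$-dimensional subspaces independent of it has least singular value at least $b^{-2}$. Reading \eqref{det} from right to left, we get
$$s_{\min}(h)\gtrsim b^{-5/2}\,b^{\delta(K-1)/2}\ge b^{5/2}.$$
For $|z|>1$, Lemma \ref{outside} gives $\|h\|\lesssim b^{-1/2}$ instead.

Let $\Xi'$ and $Y'$ be $\Xi$ and $Y$ with $\xi_1$ set to zero. Put $h_1=[(h^{-1}+\Xi')^{-1}]_{11}$, which is independent of $\xi_1$. Then
$$\det(Y-z)=\det(Y'-z)\,(1+\xi_1h_1).$$
With probability tending to one, $1/b\le|\xi_i|\le\log b$ for all $i$. The Schur complement formula then gives $|h_1|\to\infty$ in probability for $0<|z|<1$. For $|z|>1$ we have $h_1\to0$ in probability. Averaging \eqref{girko} over the phase of $\xi_1$ yields
$$\E\big[\CL_f(Y)\,\big|\,|\xi_1|=x\big]=\text{const}+\frac1{4\pi}\int\Delta f\ \E\big(\log_+|xh_1|^2-\log_+|h_1|^2\big)\,d^2z.$$
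The expectation on the right is bounded by $|\log x^2|$, and it tends to $\mathbf 1_{|z|<1}\log x^2$ for almost every $z$. By dominated convergence, the variance of $\E[\CL_f(Y)\mid|\xi_1|]$ tends to $\alpha^2\var(\log|\xi_1|^2)=\alpha^2\pi^2/6$. The $\xi_i$ are independent and play symmetric roles. Hence $\var\CL_f(Y)$ is at least $k$ times this variance.
\end{proof}

\section{Appendix}
Passing to complements shows that \eqref{cut} holds for $A$ if and only if it holds for $A^t$. Taking $|I|=1$ and $|I|=n-1$ shows that it forces the row and column sums of $S$, and hence $r^2$, to lie in $[\kappa/2,1]$.

\begin{lemma}\label{conn}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item If $A$ is $\kappa$-connected, there are $L\in\mathbb N$ and $c>0$, depending only on $\kappa$, such that all entries of $S+\dots+S^L$ are at least $c/n$. Conversely, any such bound implies that $A$ is $cL^{-2}$-connected.
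\item If $A$ is $\kappa$-connected, $v\ge0$ and $v\gtrsim Sv$ entrywise, then $\min v_i\gtrsim n^{-1}\sum v_i$. The entries of each Perron vector of $S$ are comparable to their average.
\item If $A$ is $\kappa$-connected and $|I|\le\kappa n/8$, then the principal submatrix on $I^c$ is $\kappa/2$-connected.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $i$. The set $I_1=\{j:a_{ij}^2\ge\kappa/4\}$ has at least $\kappa n/4$ elements. Define
$$I_{l+1}=I_l\cup\Big\{j:\sum_{k\in I_l}a_{kj}^2\ge\kappa|I_l|/2\Big\}.$$
By \eqref{cut}, $|I_{l+1}^c|\le(1-\kappa/2)|I_l^c|$. By induction, $(S+\dots+S^l)_{ij}\ge c_l/n$ for $j\in I_l$. After boundedly many steps $|I_l^c|\le\kappa n/4$. Then $\sum_{k\in I_l}a_{kj}^2\ge\kappa n/4$ for every $j$, and $L=l+1$ works.

Conversely, a path from $I$ to $I^c$ crosses the cut at some step, and the row and column sums of $S$ are at most one. So $\<1_I,S^l1_{I^c}\>\le l\<1_I,S1_{I^c}\>$, and we sum over $l\le L$.

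(ii) Iterate the inequality and use (i). For the upper bound on Perron vectors, note that $(Sv)_i\le n^{-1}\sum v_j$.

(iii) Let $I_1,I_2$ partition $I^c$. Add $I$ to the larger part and apply \eqref{cut}. This gives
$$\sum_{i\in I_1,\,j\in I_2}a_{ij}^2\ge\kappa|I_1||I_2|-|I|\min\{|I_1|,|I_2|\}\ge\frac\kappa2|I_1||I_2|,$$
because the larger part has at least $n/4$ elements.
\end{proof}

\end{document}
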